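# Multi-Agent Learning with Consistent Policy Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learners that adapt to one another can cycle forever. Zhang and Lesser (2010) showed that policy prediction restores convergence to a Nash equilibrium for two players with two actions each and an infinitesimal step size. This paper extends that guarantee to *hub games*. These are general-sum games with any number of players and actions in which fixing one two-action player leaves an acyclic network of single players or monotone (for example, zero-sum) groups. We prove that in every regular hub game, gradient ascent with long, mutually consistent forecasts and a constant step size converges geometrically to an exact Nash equilibrium from every starting point. We then obtain the same guarantee for an algorithm in which each player sees only its own gradient. With a game-independent schedule, this algorithm converges in every hub game, including degenerate ones. The results also apply to bimatrix games of rank one.

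## Introduction

When several agents learn at once, each one follows a gradient that the others keep changing. A basic question is therefore in which games gradient learning makes the strategies themselves converge to a Nash equilibrium.

For two-player, two-action games, Singh, Kearns, and Mansour (2000) proved that infinitesimal gradient ascent converges in average payoff. Zhang and Lesser (2010) obtained convergence of strategies with IGA-PP, in which each player responds to a forecast of its opponent. Song, Wang, and Zhang (2019) allowed a finite step size, and added monotone bimatrix games and those $2\times n$ games that are zero-sum up to strategic equivalence. Guarantees for optimistic gradient methods also rely on structure such as zero-sum or potential payoffs (Anagnostides et al. 2022). In rank-one games, a modified optimistic method finds approximate equilibria (Patris and Panageas 2024).

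With three players, even matching pennies is an obstacle (Jordan 1993; Hart and Mas-Colell 2003). Higher-order gradient play can stabilize its equilibrium, but the guarantees are local (Shamma and Arslan 2005; Toonsi and Shamma 2023). Other learning rules have global guarantees of a different kind. Fictitious play converges in empirical frequencies in nondegenerate $2\times n$ games (Berger 2005). Learners with vanishing rates on separate time scales reach a smoothed equilibrium of many-player matching pennies (Leslie and Collins 2003; 2005). Procedures for general games also exist, but they use random search (Germano and Lugosi 2007) or encode an equilibrium computation in the update (Wang 2026).

In this paper, we show that policy prediction gives global convergence to an exact equilibrium in a class of general-sum games with arbitrarily many players. The class includes all $2\times n$ games, many-player matching pennies, and three-player games in which a two-action player with arbitrary payoffs selects the zero-sum game played by the other two. The algorithm uses forecasts that are long and that take one another into account. Theorem 1 proves geometric convergence with a constant step size under the generic assumption of regularity.

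We then remove the need to know other players' payoffs or strategies (Theorem 2). With a varying schedule, we also remove regularity and all tuning to the payoffs (Theorem 3). The last result covers every game treated by Zhang and Lesser or by Song, Wang, and Zhang.

Two ideas come from earlier work. Letting one slow player face the joint response of the others is due to Leslie and Collins, whose work is the closest to ours in structure. A self-consistent forecast is a proximal step (Rockafellar 1976), and consistency has been studied in opponent-aware learning by Willi et al. (2022). Our contribution is the global analysis, which reaches an exact equilibrium while all players move with the same constant step size.

We first define the games and recall gradient ascent. We then state and analyze the algorithm, give its practical version, and close with examples and limits.

## Notation

- $|\cdot|$ is the Euclidean norm, and $\Pi$ is the Euclidean projection onto the relevant strategy space. It is nonexpansive.
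- For a feasible $s$, we have $s=\Pi[s+v]$ if and only if $\langle v,s'-s\rangle\le0$ for all feasible $s'$. On a simplex, this says that $s$ is supported on the largest entries of $v$.
- Projection onto a simplex subtracts a common threshold from all entries and takes positive parts.

## Gradient Ascent

### Normal-Form Games

Player 0, the *hub*, has two actions and plays the first with probability $x$. Players $1,\dots,N$ have arbitrary finite action sets. Their joint mixed strategy $y$ lies in a product of simplices $Y$ of diameter $D$. We write $z=(x,y)\in Z=[0,1]\times Y$.

Let $g$ be the derivative of the hub's expected payoff with respect to $x$. Let $u$ list the expected payoffs of the other players' pure actions, shifted so that each player's entries sum to zero. With $F=(g,u)$, a point $q\in Z$ is a Nash equilibrium exactly when

$$\langle F(q),z-q\rangle\le0\quad\text{for all }z\in Z.\tag{1}$$

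Let $L\ge1$ bound both $|F|$ and the Lipschitz constant of $F$ on $Z$.

**Definition 1.** The game is a *hub game* if players $1,\dots,N$ can be split into ordered groups, with $y=(y^1,\dots,y^m)$ and $u=(u^1,\dots,u^m)$, so that $u^j$ depends only on $x,y^1,\dots,y^j$ and

$$\langle u^j(x,y)-u^j(x,\tilde y),\,y^j-\tilde y^j\rangle\le0\tag{2}$$

whenever $y$ and $\tilde y$ differ only in group $j$.

The monotonicity condition (2) is automatic for a single player. It also holds for a group that plays a zero-sum matrix or polymatrix game once the earlier strategies are fixed. The hub's payoff is unrestricted, and so is the dependence of a group on the hub and on earlier groups. Any monotone game becomes a hub game after adding a dummy hub with a dominant action.

**Definition 2.** An equilibrium $q=(x^*,y^*)$ is *regular* if:

1. Each player's support is exactly its set of pure best replies. For the hub, this means $g(q)=0$ if and only if $0<x^*<1$.
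2. The derivative of $F$ at $q$, restricted and orthogonally projected to the tangent space of the smallest face of $Z$ containing $q$, is invertible.

A game is regular if all its equilibria are.

This is the usual notion (Harsanyi 1973), and it is generic among hub games. To see this, add a constant to the payoff of each action, which preserves Definition 1. Fix a face. By Sard's theorem, for almost all constants of its actions, the projected field on the face has only nondegenerate zeros, and hence countably many. At each zero, an outside action ties for only one value of its own constant. So almost every choice of constants gives a regular game.

Our proofs apply to any polynomial map $F$ satisfying these definitions, with equilibria defined by (1). In particular, $g$ may depend on $x$. We use this for rank-one games.

### Learning Using Gradient Ascent in Iterated Games

Gradient ascent with step size $\eta$ and one-step forecasts is

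$$z_{k+1}=\Pi\big[z_k+\eta F\big(\Pi[z_k+\Gamma F(z_k)]\big)\big],\tag{3}$$

where $\Gamma$ multiplies each player's gradient by a prediction length. The case $\Gamma=0$ is plain gradient ascent. IGA-PP uses a common short length and omits the inner projection, which was added by Song, Wang, and Zhang (2019). We will see that no choice of $\Gamma$ makes (3) linearly stable in three-player matching pennies.

## Gradient Ascent With Consistent Policy Prediction

In Equation 3, each player is forecast as though all the others stood still. We instead forecast the non-hub players as responding to one another's forecasts. For a prediction length $\gamma$, let $S(z,\gamma)$ be the solution $s\in Y$ of

$$s=\Pi[y+\gamma u(x,s)].\tag{4}$$

Lemma 1 shows that the solution exists and is unique. When all groups are single players, it is computed by substitution in order. The hub is forecast as before, with its own length $\gamma_0$:

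$$\begin{aligned}\hat x_k&=\Pi[x_k+\gamma_0g(z_k)],\qquad \hat y_k=S(z_k,\gamma),\\ z_{k+1}&=\Pi[z_k+\eta F(\hat x_k,\hat y_k)].\end{aligned}\tag{5}$$

We call this algorithm GA-CPP. For two players it is exactly Equation 3. If also $\gamma_0=0$, the hub's opponent uses plain gradient ascent.

The parameters are restricted as follows.

**Condition 1:** $\gamma\ge\gamma^*$, where $\gamma^*$ depends on the game.

**Condition 2:** $0<\eta\le\eta^*$, where $\eta^*>0$ depends on the game and on $\gamma$.

**Condition 3:** $0\le\gamma_0\le\eta^*$.

## Analysis of GA-CPP

**Theorem 1.** *For every regular hub game, the thresholds in Conditions 1–3 can be chosen so that, from every initial joint strategy, GA-CPP converges to a Nash equilibrium $q$. Moreover,*

$$|z_k-q|=O\big(e^{-\eta k/(5\gamma)}\big),$$

*where the implied constant may depend on the trajectory.*

Write $P(z)=(x,S(z,\gamma))$ and $G(z)=g(P(z))$. Thus $G$ is the hub's gradient against the forecast. The main point is that, for large $\gamma$, the zeros of $G(\cdot,y)$ hardly move with $y$. Level sets of $G$ near zero can then be crossed in only one direction.

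Lemmas 1 and 2 describe the forecast. Lemma 3 uses the level sets to attach each trajectory to one equilibrium. Lemmas 4 and 5 prove convergence to it.

**Lemma 1.** *Consider any hub game. Let $\gamma\ge1$, $0<\tau\le1/(1+\gamma^2L^2)$ and $K=1+4\gamma L$. Define $\|d\|_\gamma=\sum_jK^{m-j}|d^j|$. For each $z\in Z$, the map*

$$T(s)=\Pi[(1-\tau)s+\tau(y+\gamma u(x,s))]$$

*contracts $Y$ by the factor $1-\tau/4$ in this norm. Its fixed point is the unique solution of (4). For all $z'=(x',y')\in Z$, $\gamma'\ge1$ and $s'\in Y$,*

$$\|S(z,\gamma)-S(z',\gamma')\|_\gamma\le4mK^{m-1}\big(|y-y'|+\gamma L|x-x'|+L|\gamma-\gamma'|\big),\tag{6}$$

$$\langle u(P(z)),\,s'-S(z,\gamma)\rangle\le D^2/\gamma.\tag{7}$$

*Proof.* Let $d=s-\tilde s$. Split $u^j(x,s)-u^j(x,\tilde s)$ into a part $v$ caused by changing group $j$ and a remainder of norm at most $L\sum_{l<j}|d^l|$. By (2),

$$|(1-\tau)d^j+\tau\gamma v|^2\le\big((1-\tau)^2+\tau^2\gamma^2L^2\big)|d^j|^2\le(1-\tau)|d^j|^2.$$

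Hence

$$|T(s)^j-T(\tilde s)^j|\le(1-\tau/2)|d^j|+\tau\gamma L\sum_{l<j}|d^l|.$$

Multiply by $K^{m-j}$ and sum over $j$. Since $\sum_{j>l}K^{m-j}\le K^{m-l}/(4\gamma L)$, we obtain the factor $1-\tau/4$.

For any $\tau>0$, the equation $T(s)=s$ says that $\langle y+\gamma u(x,s)-s,\,s'-s\rangle\le0$ for all $s'\in Y$. This is equivalent to (4), and it implies (7).

Finally, put $S'=S(z',\gamma')$. Contraction gives $\|S(z,\gamma)-S'\|_\gamma\le(4/\tau)\|T(S')-S'\|_\gamma$. The point $S'$ is fixed by the map with parameters $(z',\gamma',\tau)$, so $|T(S')-S'|$ is at most $\tau$ times the parenthesis in (6). The bound $\|d\|_\gamma\le mK^{m-1}|d|$ finishes the proof. □

For the rest of this section the game is regular, and we omit $\gamma$ from $S$. Call an equilibrium $q=(x^*,y^*)$ *hub-mixed* if $0<x^*<1$. Let $Y_q$ be the smallest face of $Y$ containing $y^*$, let $E_q$ be its tangent space, and let $Q$ be the orthogonal projection onto $E_q$.

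**Lemma 2.** *There are finitely many equilibria $q$. They have neighborhoods $U_q$ in $Z$ with disjoint closures, and there are constants $\kappa,\delta>0$, $H\ge1$ and $\gamma^*\ge\max(16H,\,8HL/\delta)$, such that the following hold for all $\gamma\ge\gamma^*$.*

*(a) On $U_q$, for each non-hub player, every action in its support at $q$ has positive probability and pays at least $4\kappa$ more than every action outside that support.*

*(b) If $P(z)\in U_q$, then $s=S(z)$ satisfies*

$$s\in Y_q,\qquad Qu(x,s)=Q(s-y)/\gamma.\tag{8}$$

*(c) For $y\in Y$ and $|w|\le\delta$, the equation $G(x,y)=w$ has one solution $x=X_q(y,w)\in(0,1)$ for each hub-mixed $q$, and no others. These solutions satisfy*

$$|X_q(y,w)-X_q(y',w')|\le H\big(|w-w'|+|y-y'|/\gamma\big).\tag{9}$$

*At $z=(X_q(y,w),y)$,*

$$P(z)\in U_q,\qquad|P(z)-q|\le H\big(|w|+|y-y^*|/\gamma\big).\tag{10}$$

*(d) If $x=1$ and $G(z)\ge0$, or if $x=0$ and $G(z)\le0$, then (10) holds with $w=0$ for some equilibrium $q$ with $x^*=x$.*

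*Proof.* By the first part of regularity, an equilibrium close to $q$ has the same supports as $q$. By the second part and the inverse function theorem, it equals $q$. The equilibrium set is compact, so it is finite.

Let $U_q$ consist of the points of $Z$ at distance less than $r$ from $q$. For small $r$ and $\kappa$, the closures are disjoint and (a) holds.

The equation $s=S(z)$ says that each player's strategy in $s$ is supported on the largest entries of its part of $u(x,s)-(s-y)/\gamma$. Take $\gamma^*\ge D/\kappa$. For $(x,s)\in U_q$, part (a) then shows that $s=S(z)$ is *equivalent* to (8). This proves (b).

Let $q$ be hub-mixed. For parameters $w,\epsilon\in\mathbb R$ and $b\in E_q$, consider the system

$$g(x,s)=w,\qquad Qu(x,s)-\epsilon(s-y^*)=b$$

in the unknown $(x,s)\in\mathbb R\times(y^*+E_q)$. At zero parameters, $q$ is a solution with invertible derivative. Shrink $r$ so that the implicit function theorem applies and all such $(x,s)$ within distance $r$ of $q$ lie in $(0,1)\times Y_q$.

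For small parameters there is then exactly one solution $\Phi(w,b,\epsilon)$ within distance $r$ of $q$. The map $\Phi$ is Lipschitz, with a constant $H\ge1$ that we take common to all equilibria. Uniqueness gives $\Phi(0,0,\epsilon)=q$.

With $\epsilon=1/\gamma$ and $b=-Q(y-y^*)/\gamma$, the second equation becomes (8). For small $\delta$ and large $\gamma^*$, define $X_q(y,w)$ as the first coordinate of $\Phi$ at these parameters. By the equivalence above, it is the only $x$ with $G(x,y)=w$ and $P(x,y)\in U_q$. The Lipschitz bound on $\Phi$ gives (9) and (10).

To finish (c), we need that $|G(z)|\le\delta$ forces $P(z)\in U_q$ for some hub-mixed $q$, once $\delta$ is small and $\gamma^*$ is large. Otherwise there is a sequence of counterexamples with $\gamma\to\infty$ and $G(z)\to0$. Any limit point $p$ of the points $P(z)$ has $g(p)=0$, and by (7) all other players best respond at $p$. So $p$ is an equilibrium, and it is hub-mixed by regularity. The sequence therefore enters $U_p$, a contradiction.

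The same compactness argument shows that, under the hypothesis of (d), $P(z)\in U_q$ for some $q$ with $x^*=x$. Apply the implicit function theorem as above, with $x$ fixed at $x^*$ and the first equation dropped. This gives (10) with $w=0$. Enlarging $\gamma^*$ preserves all conclusions. □

Fix $\gamma\ge\gamma^*$. By (6), $P$ and $G$ are Lipschitz. To reuse the analysis later, we allow an error in the forecast. Call $(z_k)$ a *tracking run* if there are vectors $\xi_k$ and numbers $e_k\ge|\xi_k|$ with

$$\begin{aligned}z_{k+1}&=\Pi\big[z_k+\eta\big(F(P(z_k))+\xi_k\big)\big],\\ e_{k+1}&\le\rho e_k+B\big(|z_{k+1}-z_k|+|\hat x_{k+1}-x_{k+1}|\big).\end{aligned}\tag{11}$$

Here $\hat x_k$ is as in (5), and $\rho\in[0,1)$ and $B$ are constants independent of $\eta$ and $\gamma_0$. In Lemmas 3–5, Conditions 2 and 3 hold with $\eta^*$ sufficiently small in terms of the game, $\gamma$, $\rho$ and $B$.

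**Lemma 3.** *For every tracking run there is an equilibrium $q$ such that one of the following holds for all large $k$.*

- *Case I: $q$ is hub-mixed, $w_k:=G(z_k)$ lies in $[-\delta,\delta]$, and $x_k=X_q(y_k,w_k)$.*
- *Case II: $x_k=x^*\in\{0,1\}$. In this case we set $w_k:=0$.*

*In both cases (10) holds with $z=z_k$ and $w=w_k$.*

*Proof.* We have $|z_{k+1}-z_k|\le\eta(L+e_k)$ and $|\hat x_k-x_k|\le\gamma_0L$. If $B\eta^*\le(1-\rho)/2$, then (11) gives $\limsup e_k\le4BL\eta^*/(1-\rho)$. So for small $\eta^*$, after discarding finitely many rounds,

$$e_k\le\min(1,\kappa,\delta/8),\qquad|z_{k+1}-z_k|\le2L\eta.\tag{12}$$

Call the graphs $x=X_q(y,\pm\delta/2)$ *gates*. They are disjoint compact subsets of $(0,1)\times Y$, and their union is the set where $|G|=\delta/2$. Since $Y$ is connected, their order along the $x$-axis does not depend on $y$.

Consider a gate $c(y)=X_q(y,\delta/2)$. Suppose $x_k\ge c(y_k)$ but $x_{k+1}<c(y_{k+1})$. The segment from $z_k$ to $z_{k+1}$ meets the gate, so $z_k$ is within $2L\eta$ of it. For small $\eta^*$, it follows that $G(z_k)\ge3\delta/8$ and that the projection does not affect the hub's step. Thus $x_{k+1}-x_k\ge\eta\delta/4$. But (9) gives

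$$|c(y_{k+1})-c(y_k)|\le2HL\eta/\gamma\le\eta\delta/4,$$

a contradiction. So the inequality $x_k\ge X_q(y_k,\delta/2)$ persists once it holds. Symmetrically, so does $x_k\le X_q(y_k,-\delta/2)$.

The run therefore eventually stays in the closed region between two consecutive gates, with $x=0$ and $x=1$ serving as the outer boundaries. The region strictly between them is connected and contains no gate point. Hence one of $|G|\le\delta/2$, $G\ge\delta/2$ or $G\le-\delta/2$ holds throughout the closed region.

In the first alternative, the region is covered by the disjoint compact sets $\{(X_q(y,w),y):y\in Y,\ |w|\le\delta\}$. Being connected, it lies in one of them, which is Case I.

In the second alternative, $x_{k+1}\ge\min(1,x_k+3\eta\delta/8)$, so eventually $x_k=1$. Lemma 2(d) then supplies an equilibrium $q$ for each $k$. It cannot change with $k$ when $\eta^*$ is small, because $P$ is Lipschitz and the sets $U_q$ are a positive distance apart. This is Case II. The third alternative is symmetric. □

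Put $h=\eta/\gamma$, and take $\eta^*$ small enough that $h\le1-\rho$.

**Lemma 4.** *For all large $k$, we have $y_k\in Y_q$ and*

$$\big|y_{k+1}-(1-h)y_k-hS(z_k)\big|\le\eta e_k.\tag{13}$$

*Proof.* Let $v_k$ be the non-hub part of $F(P(z_k))+\xi_k$, and fix a non-hub player. By Lemma 2(a) and (12), we can shift its entries of $v_k$ by a constant so that they are at least $\kappa$ on its support at $q$ and at most $-\kappa$ elsewhere. The shift does not change the update.

If the projection threshold is nonnegative, each probability outside the support falls by at least $\eta\kappa$ or becomes zero. If the threshold is negative, each probability inside the support rises by at least $\eta\kappa$. Either way, the total probability $\pi_k$ outside the support satisfies $\pi_{k+1}\le\max(0,\pi_k-\eta\kappa)$. So eventually $y_k\in Y_q$.

From then on, $y_{k+1}$ is the projection of $y_k+\eta Qv_k$ onto $Y_q$. By (8), $y_k+\eta Qv_k$ is within $\eta e_k$ of $(1-h)y_k+hS(z_k)$, which lies in $Y_q$. Nonexpansiveness gives (13). □

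**Lemma 5.** *In every tracking run, $|z_k-q|$, $|P(z_k)-q|$ and $e_k$ are all $O(e^{-hk/5})$.*

*Proof.* Let $a_j=|y_j-y^*|$ and

$$M_k=\sup_{j\ge k}\,\max\big(a_j,\ \gamma|w_j|,\ \gamma^2e_j\big).$$

Fix $k$ large enough for Lemmas 3 and 4, and write $M=M_k<\infty$. For $j\ge k$, the bounds (10), (13) and $\gamma\ge16H$ give

$$|P(z_j)-q|\le M/8,\qquad|z_j-q|\le2M,\qquad|y_{j+1}-y_j|\le2\eta M/\gamma.\tag{14}$$

We show that each of $a_j$, $\gamma^2e_j$ and $\gamma|w_j|$ is at most

$$M/4+(1-h)^{j-k}M.\tag{15}$$

*The non-hub strategies.* By (13) and (14),

$$a_{j+1}\le(1-h)a_j+h(M/8+M/\gamma)\le(1-h)a_j+hM/4.$$

This gives (15) for $a_j$.

*The error.* In both cases of Lemma 3, $|x_{j+1}-x_j|\le\eta(|w_j|+e_j)$, so $|z_{j+1}-z_j|\le\eta M$. In both cases we also have $x_j=\Pi[x_j+\gamma_0g(q)]$. Hence $|\hat x_j-x_j|\le\gamma_0L|z_j-q|\le2\gamma_0LM$. For small $\eta^*$, (11) gives

$$\gamma^2e_{j+1}\le\rho\gamma^2e_j+3\gamma^2BL\eta^*M\le\rho\gamma^2e_j+(1-\rho)M/4.$$

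Since $\rho\le1-h$, this gives (15) for $\gamma^2e_j$.

*The hub's gradient.* Only Case I needs an argument. There $x_{j+1}\in(0,1)$, so $x_{j+1}-x_j$ is within $\eta e_j$ of $\eta w_j$. By (9) and (14),

$$X_q(y_{j+1},w_{j+1})-X_q(y_{j+1},w_j)=\eta(w_j+r_j),\qquad|r_j|\le e_j+\frac{2HM}{\gamma^2}\le\frac{M}{4\gamma}.$$

Let $\Lambda$ be a Lipschitz constant of $G$, and take $\eta^*\Lambda\le1$. Because $G(X_q(y,w),y)=w$, the function $X_q(y,\cdot)$ is strictly monotone, and its difference quotients have absolute value in $[1/\Lambda,H]$. Its direction $\sigma\in\{-1,1\}$ is the same for all $y$, by connectedness. Therefore

$$w_{j+1}-w_j=\sigma\theta_j(w_j+r_j),\qquad\theta_j\in[\eta/H,\eta\Lambda]\subset[h,1].$$

Set $W_j=\gamma|w_j|-M/4$. If $\sigma=-1$, then $W_{j+1}\le(1-\theta_j)W_j$, which gives (15). If $\sigma=1$, then $W_{j+1}\ge(1+\theta_j)W_j$. A positive $W_j$ would then grow without bound, contradicting $|w_j|\le\delta$. So $W_j\le0$ for all $j\ge k$, and (15) holds again.

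Let $\ell=\lceil2/h\rceil\le3/h$. Then $(1-h)^\ell<1/4$, so (15) gives $M_{k+\ell}\le M_k/2$ for all large $k$. Thus $M_k=O(2^{-hk/3})=O(e^{-hk/5})$, and (14) finishes the proof. □

*Proof of Theorem 1.* GA-CPP is a tracking run with $\xi_k=F(\hat x_k,\hat y_k)-F(x_k,\hat y_k)$, $e_k=L|\hat x_k-x_k|$, $\rho=0$ and $B=L$. Apply Lemma 5. □

## A Practical Algorithm

Like IGA-PP, GA-CPP needs the other players' strategies and gradients. It may also need to solve Equation 4. Algorithm 1 avoids both requirements. Each non-hub player keeps a base strategy and a running forecast of *itself*, and it plays the forecast. The other players then observe their gradients against that forecast directly.

---

**Algorithm 1: Gradient ascent with running forecasts**

1. Choose any initial $x\in[0,1]$ and $y,\hat y\in Y$.
2. In each round $k$, the players play $(x_k,\hat y_k)$. Each observes its own part of $(g_k,u_k)=F(x_k,\hat y_k)$.
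3. The hub sets $x_{k+1}=\Pi[x_k+\eta g_k]$.
4. Each other player computes its own part of
$$y_{k+1}=\Pi[y_k+\eta'u_k],\qquad\hat y_{k+1}=\Pi[(1-\tau)\hat y_k+\tau(y_k+\gamma u_k)].$$

---

Using one gradient for both a forecast and an update goes back to Popov (1980). Line 4 also resembles regularization toward a moving reference strategy, as used in zero-sum and monotone games (Perolat et al. 2021; Abe et al. 2024).

**Theorem 2.** *In a regular hub game, let $\gamma\ge\gamma^*$ and $0<\tau\le1/(1+\gamma^2L^2)$. For every sufficiently small constant $\eta=\eta'>0$ and every initialization, the played strategies and base strategies of Algorithm 1 converge to the same Nash equilibrium, with error $O(e^{-\eta k/(5\gamma)})$.*

*Proof.* Put $\xi_k=F(x_k,\hat y_k)-F(P(z_k))$ and $e_k=L\|\hat y_k-S(z_k)\|_\gamma$, so that $|\xi_k|\le e_k$. By Lemma 1,

$$e_{k+1}\le(1-\tau/4)e_k+L\|S(z_k)-S(z_{k+1})\|_\gamma.$$

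By (6), this is a tracking run with $\gamma_0=0$, $\rho=1-\tau/4$ and $B$ independent of $\eta$. Apply Lemma 5. □

A game that is not regular may have a continuum of equilibria, and Lemma 2 can fail. For such games we freeze the base strategies and let the prediction length grow. This turns Line 4 into a form of Tikhonov regularization (Facchinei and Pang 2003). A player then needs to know only whether it is the hub.

**Theorem 3.** *Number the rounds $k=3,4,\dots$ and run Algorithm 1 with*

$$\eta_k=k^{-2/3},\qquad\eta'_k=0,\qquad\gamma_k=\ln k,\qquad\tau_k=(\ln k)^{-3}.$$

*In every hub game and from every initialization, the played strategies $(x_k,\hat y_k)$ converge to a Nash equilibrium.*

We exclude oscillation by semialgebraic geometry, in the spirit of Bewley and Kohlberg (1976). Three standard facts are needed (Bochnak, Coste, and Roy 1998).

- Sets and functions defined by first-order formulas in polynomial inequalities are semialgebraic.
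- A semialgebraic function of $\gamma$ is $C^1$ and monotone for large $\gamma$. Either it is eventually zero, or its absolute value is eventually between $\gamma^{-A}$ and $\gamma^A$ for some $A$.
- Given finitely many semialgebraic functions on $[0,1]\times[1,\infty)$, there are continuous semialgebraic functions $0=c_0(\gamma)<\dots<c_J(\gamma)=1$, defined for large $\gamma$, with the following property. Each given function has constant sign ($+$, $-$ or $0$) on each graph $x=c_i(\gamma)$ and on each open band between consecutive graphs.

*Proof.* The base strategy is constant, so we regard $S$, $P$ and $G$ as functions of $(x,\gamma)$. They are continuous by (6) and semialgebraic by (4). The symbol $\tilde O$ hides powers of $\ln k$.

*Step 1: the running forecast is accurate.* Let $e_k=\|\hat y_k-S(x_k,\gamma_k)\|_{\gamma_k}$. For large $k$, the value $\tau_k$ meets the hypothesis of Lemma 1. Passing from $\gamma_k$ to $\gamma_{k+1}$ changes the norm by a factor $1+O(1/k)$. Contraction and (6) therefore give

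$$e_{k+1}\le(1-\tau_k/8)e_k+\tilde O(k^{-2/3}).$$

For large $k$, the last term is at most $\tau_kk^{-1/2}/16$, and $(1-\tau_k/16)k^{-1/2}\le(k+1)^{-1/2}$. By induction $e_k=O(k^{-1/2})$. Hence

$$x_{k+1}=\Pi\big[x_k+\eta_kG(x_k,\gamma_k)+O(k^{-7/6})\big].\tag{16}$$

*Step 2: $P(x_k,\gamma_k)$ converges.* Suppose not. Then there are a coordinate $\phi$ of $P$ and numbers $a<b$ such that $\phi(x_k,\gamma_k)$ is infinitely often below $a$ and infinitely often above $b$. Apply the third fact to $\phi-a$, $\phi-b$ and $G$.

Some graph or band with $\phi<a$ is visited infinitely often, and so is one with $\phi>b$. Since $\phi$ is continuous in $x$, a band $c(\gamma)<x<c'(\gamma)$ with $a<\phi<b$ lies between them. Put

$$\mu=(c+c')/2,\qquad\omega=(c'-c)/4,\qquad d_k=x_k-\mu(\gamma_k),\qquad\omega_k=\omega(\gamma_k).$$

Then $d_k<-\omega_k$ infinitely often and $d_k>\omega_k$ infinitely often. By the second fact, applied to $\omega$ and to the derivative of $\mu$, we have $\omega_k\ge(\ln k)^{-A}$ for some $A$, and $\mu(\gamma_{k+1})-\mu(\gamma_k)=\tilde O(1/k)$. In particular, $d_{k+1}-d_k=O(k^{-2/3})$.

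Consider large $k$ with $|d_k|\le\omega_k$. Then $x_k$ is at least $\omega_k$ away from $0$ and $1$, so the projection in (16) is inactive. Thus

$$d_{k+1}-d_k=\big[\eta_kG(x_k,\gamma_k)-\mu(\gamma_{k+1})+\mu(\gamma_k)\big]+O(k^{-7/6}).$$

We claim that the bracket is nonpositive for all such $k$, or nonnegative for all such $k$. If $G=0$ on the band, this holds because $\mu$ is eventually monotone. Otherwise, the minimum of $|G|$ over $|x-\mu(\gamma)|\le\omega(\gamma)$ is a positive semialgebraic function of $\gamma$. At $\gamma_k$ it is at least a negative power of $\ln k$. So the term $\eta_kG$ dominates and fixes the sign.

Assume the bracket is nonpositive, the other case being symmetric. There are arbitrarily large $j<l$ with $d_j<-\omega_j$, $d_l>\omega_l$, and $|d_k|\le\omega_k$ for $j<k<l$. Summing the increments gives

$$0<d_l\le-(\ln j)^{-A}+O(j^{-2/3})+O\Big(\sum_{k>j}k^{-7/6}\Big).$$

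The right side is negative for large $j$, a contradiction.

*Step 3: the limit is an equilibrium.* By Steps 1 and 2, $(x_k,\hat y_k)$ and $P(x_k,\gamma_k)$ converge to a common point $q$. By (7), every non-hub player best responds at $q$. Since $\sum_k\eta_k=\infty$, the inequality $g(q)>0$ forces $x_k\to1$, and $g(q)<0$ forces $x_k\to0$. So the hub best responds too. □

## Examples: Normal-Form Games

### Three-Player Matching Pennies

Player 1 wants to match player 2, player 2 wants to match player 3, and player 3 wants to differ from player 1. Zhang and Lesser studied this game experimentally, as it lies outside their theorem. Let $d_i$ be player $i$'s probability of its first action minus $1/2$. The gradient is $Ud=2(d_2,d_3,-d_1)$, and $d=0$ is the only equilibrium.

This is a regular hub game, with hub 1 and groups $\{3\},\{2\}$. So all three theorems give global convergence.

One-step forecasts do not stabilize this game. Near the equilibrium, Equation 3 is linear with matrix $I+\eta(U+U\Gamma U)$. Its trace is 3 for every diagonal $\Gamma$, so its spectral radius is at least 1.

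Short consistent forecasts do not stabilize it either. The linearization of Equation 5 is $I+\eta U'$, where $U'\to U$ as $\gamma,\gamma_0\to0$. Since $U$ has eigenvalues $1\pm i\sqrt3$, the equilibrium is then unstable for every $\eta>0$.

### Rank-One Games

Consider a bimatrix game $(R,C)$ of any size with $R+C=ab^{\top}$, and let $\alpha,\beta$ be the row and column strategies. Adsul et al. (2021) showed that such a game reduces to a family of zero-sum games indexed by the scalar $a^{\top}\alpha$. We let the column player keep a running estimate of this scalar, and treat the estimate as the hub. This requires the column player to know $a$ and $b$ and to observe the row strategy.

Choose $t_0<\min_ia_i$ and $t_1>\max_ia_i$, and put $t(x)=t_0+x(t_1-t_0)$. With $y=(\alpha,\beta)$, define

$$g=a^{\top}\alpha-t(x),\qquad u=\big(R\beta,\ -R^{\top}\alpha+t(x)b\big),\tag{17}$$

with each part of $u$ shifted to sum to zero.

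**Corollary 1.** *With the field (17), the schedule of Theorem 3 converges to a Nash equilibrium in every rank-one game. If the game is regular, the constant-step algorithms of Theorems 1 and 2 converge to one geometrically.*

*Proof.* For fixed $x$, the linear part of $u$ is skew-symmetric on the tangent space of $Y$. So Definition 1 holds with one group.

We have $g>0$ at $x=0$ and $g<0$ at $x=1$. Every solution of (1) therefore has $0<x<1$ and $t(x)=a^{\top}\alpha$. At such points, $-R^{\top}\alpha+t(x)b=C^{\top}\alpha$. Hence the solutions of (1) correspond exactly to the Nash equilibria of $(R,C)$, with the same best replies.

Finally, $\partial g/\partial x\ne0$, and the Schur complement of this entry in the projected derivative of (17) is the projected derivative of the original game. So regularity carries over, and the three theorems apply. □

### A Hub With Three Actions

If the hub has three actions, prediction may leave no stable equilibrium. Consider the following rescaled Shapley-type game:

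$$A=\begin{bmatrix}0&1&2\\2&0&1\\1&2&0\end{bmatrix},\qquad R=A\,\mathrm{diag}(1,1,22),\qquad C=A^{\top}.$$

**Proposition 1.** *This game has a unique Nash equilibrium. It is unstable under Equation 3 for every $\eta>0$ and all prediction lengths $\gamma_r,\gamma_c\ge0$.*

*Proof.* If one player omits action $j$, the other strictly prefers $j$ to $j+1$ (modulo 3), and so omits $j+1$. Repeating the argument eliminates every action. Thus any equilibrium is fully mixed, and indifference gives $\alpha\propto(1,1,1)$ and $\beta\propto(22,22,1)$.

Restrict and project all matrices to the plane of vectors with zero sum. There $A$ is $\sqrt3$ times a rotation through $150^\circ$, and $\mathrm{diag}(1,1,22)$ is symmetric with eigenvalues 1 and 15. So $RC^{\top}$ has trace $3\cos(300^\circ)\cdot16=24$ and determinant $135$. Its eigenvalues are 9 and 15.

Take $v\ne0$ with $RC^{\top}v=9v$, and put $v'=C^{\top}v/3$. Near the equilibrium, Equation 3 is linear in the deviation from it. On the span of $(v,0)$ and $(0,v')$ it acts by

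$$\begin{bmatrix}1+9\eta\gamma_c&3\eta\\3\eta&1+9\eta\gamma_r\end{bmatrix},$$

which has an eigenvalue of at least $1+3\eta$. □

A positive real eigenvalue similarly destabilizes optimistic exponential weights (Hadiji and Sachs 2026).

## Conclusion

We extended the Nash convergence of policy prediction from $2\times2$ games to hub games with any number of players, and to rank-one bimatrix games. In regular games, convergence is global and geometric with a constant step size. In hub games, each player needs only its own gradient, and a single schedule works without regularity.

The constant-step results use long forecasts where IGA-PP uses short ones, and their thresholds depend on the game. The schedule of Theorem 3 comes with no rate. We leave open whether constant parameters can suffice in all hub games that are not regular.
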